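\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{maintheorem}{Theorem}
\newtheorem{maindefinition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Finite Markov Length for High-Temperature Commuting Pauli-Type Gibbs States under Commutation-Preserving Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Single-site noise can create conditional mutual information (CMI) between distant parts of a Gibbs state. Zhang and Gopalakrishnan showed that at high temperature this CMI decays exponentially in two settings: (i) commuting Hamiltonians with Pauli-type terms, under unital, commutation-preserving single-site channels, and (ii) classical Hamiltonians with product terms, under any single-site transition matrices. Their proof uses an operator-valued cluster expansion and graph-coloring estimates. We give a short, self-contained proof of both results with no cluster expansion and no counting. Pairing each term with its complex conjugate reduces (i) to a classical spin model in external fields. An induction that averages out one spin at a time then bounds the influence of distant fields. For terms of norm at most one, with at most $\fd$ of them on any site, the proof covers all $\beta<\log(4/3)/\fd$, which contains the original range. It needs neither unitality nor a bound on the number of sites in a term.
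\end{abstract}

\maketitle

Noise that acts independently on each site cannot increase the mutual information between two regions. It can, however, increase their mutual information conditioned on a third. The decay length of this \emph{conditional mutual information} (CMI) is called the Markov length. As long as it stays finite, the noise can be undone locally \cite{sang}, so bounds on it locate a state within a mixed-state phase.

Zhang and Gopalakrishnan \cite{zg} proved such a bound for high-temperature Gibbs states under noise of any strength. They expand the logarithms of four reduced states in clusters of Hamiltonian terms and show that only connected clusters joining the two regions survive. They then express each cluster derivative through graph colorings, and obtain convergence from combinatorial estimates of Haah, Kothari, and Tang \cite{hkt} (see also Ref.~\cite{wild}). Their classical theorem repeats these steps in the presence of pinning fields. Here we obtain both theorems from three short lemmas, all proved in full.

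\emph{Definitions}.---Consider finitely many sites of dimension $q$ and a Hamiltonian $H=\sum_a\lambda_ah_a$. The coefficients are real with $|\lambda_a|\le1$, and each $h_a$ is a Hermitian tensor product of single-site matrices of norm at most one. The \emph{support} of $h_a$ is the set of sites where its factor is not $I$. We assume that each site lies in at most $\fd\ge1$ supports. The Gibbs state is $\rho\propto e^{-\beta H}$, with $\beta>0$.

Let $A,B,C$ be disjoint regions, which need not cover the system. The CMI of a state $\sigma$ is
\begin{equation}
\begin{split}
I_\sigma(A:C|B)={}&S(\sigma_{AB})+S(\sigma_{BC})\\
&-S(\sigma_B)-S(\sigma_{ABC}),
\end{split}
\end{equation}
where $S$ is the von Neumann entropy and logarithms are natural. The boundary $\partial A$ is the set of terms whose support meets both $A$ and its complement. The distance $d_{AC}$ is the least number of terms in a chain of overlapping supports from $A$ to $C$. If no such chain exists, the states we study factorize between $A$ and $C$ and the CMI is zero, so we take $d_{AC}$ finite.

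The class of channels is the one introduced in Ref.~\cite{zg}.

\begin{maindefinition}\label{def:cp}
Let the $h_a$ commute. A product $\cE=\bigotimes_i\cE_i$ of single-site channels is commutation-preserving if, for every set $S$ of sites and all products $O,O'$ of the $h_a$, the images of $O$ and $O'$ under $\bigotimes_{i\in S}\cE_i$ commute. The empty product $I$ is included.
\end{maindefinition}

\emph{Examples of Commutation-Preserving Channels}.---Take a stabilizer Hamiltonian on qubits. A Pauli channel multiplies each Pauli string by a number, so it is commutation-preserving. A $Z$ measurement followed by an asymmetric readout error is a non-unital example. It annihilates strings with $X$ or $Y$ on a measured site, and turns the factors $I$ and $Z$ on those sites into diagonal matrices.

The first example shows why the problem is classical at heart. Although $X$ and $Z$ anticommute, $X\otimes X$ and $Z\otimes Z$ are both diagonal in the Bell basis. If each qubit is given a partner, every doubled term becomes a product of $\pm1$-valued functions of the Bell labels. A Pauli channel acts on these labels as a transition matrix.

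\emph{Finite Markov Length at High Temperature}.---Our first result is the main theorem of Ref.~\cite{zg}, with explicit constants and without the unitality assumption.

\begin{maintheorem}\label{thm:q-informal}
(Informal) Let $H$ be as above, with commuting terms that are products of Pauli-type operators. Let $\cE$ be a commutation-preserving product of single-site channels. For $\beta<\log(4/3)/\fd$,
\begin{equation}\label{eq:informal}
I_{\cE[\rho]}(A:C|B)\le2\min(|\partial A|,|\partial C|)\,e^{-d_{AC}/\xi},
\end{equation}
where $\xi$ is finite and depends only on $\beta\fd$.
\end{maintheorem}

The threshold stated in Ref.~\cite{zg} is
\begin{equation}\label{eq:betac}
\beta_c=\frac1{e(\fd+1)(1+e(\fd-1))}.
\end{equation}
For all $\beta\le\beta_c$ we obtain $e^{-1/\xi}\le0.51\,\beta/\beta_c$. Reference~\cite{zg} writes its decay rate as $\xi=O(\beta/\beta_c)$, but what it derives is $e^{-1/\xi}=O(\beta/\beta_c)$. The former cannot hold literally as $\beta\to0$ (Appendix~\ref{app:compare}).

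The proof is in Appendix~\ref{app:q}. Like Refs.~\cite{kkb,zg}, it starts by bounding the CMI of $\sigma=\cE[\rho]$ by the norm of
\begin{equation}
\log\sigma_{ABC}+\log\sigma_B-\log\sigma_{AB}-\log\sigma_{BC}.
\end{equation}
There are then three steps.
\begin{enumerate}
\item Doubling the terms shows that each eigenvalue of this operator is the logarithm of a cross ratio of four classical partition functions. These differ only in their external fields on $A$ and $C$.
\item The cross ratio equals one when the terms in $\partial A$ are switched off. Switching them on changes it only to the extent that their expectations depend on the fields on $C$.
\item That dependence is exponentially small. Average out one spin of a product observable. Its factor is replaced by a constant $m$ plus a correction that reaches one step closer to $C$. The correction has size at most $e^{-1/\xi}(1-|m|)$, which closes an induction.
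\end{enumerate}
The last two steps alone give the classical theorem of Ref.~\cite{zg}, as shown in Appendix~\ref{app:c}.

\begin{maintheorem}\label{thm:c-informal}
(Informal) Let $H$ be as above, with terms that are products of diagonal matrices. For $\beta<\log(4/3)/\fd$, Eq.~\eqref{eq:informal} holds with $\cE$ replaced by any product of single-site transition matrices.
\end{maintheorem}

Several ingredients are borrowed. Reference~\cite{zg} already treats a noisy classical observation as an external field. The commutation of doubled Pauli operators is the basis of Bell sampling \cite{montanaro,hkp}. Step 3 is a variant of the Kirkwood--Salsburg method, in which one-site equations for correlation functions contract in a norm that sums absolute values of coefficients \cite{gms,hs,israel}. Such norms are known to avoid a penalty for the size of a term \cite{vef}. Our contribution is to reduce every commutation-preserving channel to external fields, and to give a form of the recursion that is uniform in those fields.

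\emph{Discussion}.---The closest related results also rely on cluster expansions. Bluhm, Capel, and P\'erez-Hern\'andez \cite{bcp} use a polymer expansion to construct local effective Hamiltonians when the terms and their partial traces commute. Kim, Yang, and Lee \cite{kyl} bound the CMI of arbitrary regions in high-temperature Gibbs states of noncommuting Hamiltonians. They too pass to classical labels, through a 2-design decomposition. They then apply the Koteck\'y--Preiss criterion and a contraction under local resampling. Their threshold is exponentially small in the number of sites per term, so it does not in general reach Eq.~\eqref{eq:betac}. Other work treats weak noise at any temperature, by a different reduction of commuting Pauli models to classical ones \cite{zg2}, or noiseless Gibbs states with $ABC$ covering the system \cite{blmt,yang,global}.

Our argument settles the non-unital part of a conjecture in Ref.~\cite{zg} within the class of commutation-preserving channels. It does not treat other quantum channels or noncommuting Hamiltonians, because step 1 needs a common eigenbasis. The separate low-temperature theorem of Ref.~\cite{zg} is not considered here.

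\onecolumngrid
\appendix

\section{Single-Spin Recursion Under Local Commutation-Preserving Channels}\label{app:q}

This appendix proves Theorem~\ref{thm:q-informal}. By Pauli-type operators we mean the class used in Ref.~\cite{zg}: a basis $\{P_\alpha\}$ of $q\times q$ matrices of norm at most one that contains $I$, is otherwise traceless, and forms a group up to phases. Each $P_\alpha$ is unitary, since both it and its inverse have norm at most one. Set
\begin{equation}\label{eq:theta}
\eta=e^{\beta\fd}-1,\qquad \theta=\frac{2\eta}{1-\eta}.
\end{equation}
Throughout Appendices~\ref{app:q} and \ref{app:c} we assume $0<\beta<\log(4/3)/\fd$. Then $\eta<1/3$ and $2\beta\le\theta<1$.

\begin{theorem}\label{thm:q}
Let $H=\sum_a\lambda_ah_a$ with $\lambda_a\in[-1,1]$, where the $h_a$ are commuting Hermitian tensor products of the $P_\alpha$ and each site lies in at most $\fd$ supports. Let $\rho\propto e^{-\beta H}$ with $0<\beta<\log(4/3)/\fd$. Let $\cE=\bigotimes_i\cE_i$ be commutation-preserving, and not necessarily unital. Then for all disjoint regions $A,B,C$,
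\begin{equation}\label{eq:main}
I_{\cE[\rho]}(A:C|B)\le2\min(|\partial A|,|\partial C|)\,\theta^{d_{AC}}.
\end{equation}
The range of $\beta$ includes all $\beta\le\beta_c$, and there $\theta\le0.51\,\beta/\beta_c$.
\end{theorem}

Thus we may take $\xi=1/\log(1/\theta)$. Noise confined to $B$ is the special case in which $\cE_i=\id$ elsewhere.

\subsection{Preliminaries}

The first two lemmas concern classical spins $x=(x_i)$, each taking finitely many values. A \emph{monomial on} a set $U$ of sites is a function
\begin{equation}
F(x)=\prod_{i\in U}f_i(x_i),\qquad -1\le f_i\le1 .
\end{equation}
A \emph{classical model} is a function $H(x)=\sum_a\lambda_ah_a(x)$, where $\lambda_a\in[-1,1]$, each $h_a$ is a monomial on its support, and each site lies in at most $\fd$ supports. A \emph{field} $\mu$ assigns to each site a nonnegative function $\mu_i(x_i)$ that is not identically zero. Its partition function and Gibbs expectation are
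\begin{equation}
Z(\mu)=\sum_xe^{-\beta H(x)}\prod_i\mu_i(x_i)>0,\qquad
\langle\varphi\rangle_\mu=\frac1{Z(\mu)}\sum_x\varphi(x)\,e^{-\beta H(x)}\prod_i\mu_i(x_i).
\end{equation}
Let $\Lambda_r$ be the set of sites at distance at least $r$ from $C$, where the sites of $C$ have distance zero. For $r\ge1$, any support that meets $\Lambda_r$ is contained in $\Lambda_{r-1}$.

\subsection{Bounding the Influence of Distant Fields}

\begin{lemma}\label{lem:influence}
In a classical model, let the fields $\mu$ and $\mu'$ agree outside $C$. For every integer $r\ge0$ and every monomial $F$ on $\Lambda_r$,
\begin{equation}
\bigl|\langle F\rangle_\mu-\langle F\rangle_{\mu'}\bigr|\le2\theta^r .
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta(\varphi)=\langle\varphi\rangle_\mu-\langle\varphi\rangle_{\mu'}$. We use induction on $r$. The case $r=0$ holds because $|F|\le1$, so let $r\ge1$.

For a real function $\varphi$ of the spins in $\Lambda_{r-1}$, let $\|\varphi\|_*$ be the infimum of $\sum_k|c_k|$ over all ways to write $\varphi=\sum_kc_kF_k$ with monomials $F_k$ on $\Lambda_{r-1}$. This is a norm on a finite-dimensional space. It is submultiplicative, because a product of monomials is a monomial. It does not increase when one spin is set to a fixed value. The induction hypothesis gives
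\begin{equation}\label{eq:ih}
|\delta(\varphi)|\le2\theta^{r-1}\|\varphi\|_* .
\end{equation}

For this $r$ we use a second induction, on the number of factors of $F$. If there are none, then $F=1$ and $\delta(F)=0$. Otherwise write $F=f(x_i)\,G$, where $i\in\Lambda_r$ and $G$ is the product of the other factors. Since $i\notin C$, we have $\mu_i=\mu'_i$. Let $\Ex$ denote the average over $x_i$ alone, with probabilities proportional to $\mu_i$, and put $m=\Ex f$.

Let $V$ be the sum of the terms of $\beta H$ whose support contains $i$, and put $u=e^{-V}-1$. These supports lie in $\Lambda_{r-1}$, so $\|V\|_*\le\beta\fd$ and $\|u\|_*\le\eta$. In both Gibbs measures, the conditional expectation of $f$ given the other spins is
\begin{equation}
\frac{\Ex[fe^{-V}]}{\Ex[e^{-V}]}=m+g,\qquad g=\frac{\Ex[(f-m)u]}{1+\Ex u}.
\end{equation}
As $G$ does not depend on $x_i$, it follows that $\delta(F)=m\,\delta(G)+\delta(gG)$.

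To bound $g$, choose $s=\pm1$ with $sm=|m|$. Averaging the inequality $|f-m|\le(1-sf)+(1-sm)$ gives $\Ex|f-m|\le2(1-|m|)$. The numerator of $g$ therefore has norm at most $2\eta(1-|m|)$. Also $\|\Ex u\|_*\le\eta$, so the geometric series gives $\|(1+\Ex u)^{-1}\|_*\le(1-\eta)^{-1}$. Hence
\begin{equation}
\|gG\|_*\le\|g\|_*\le\theta\,(1-|m|).
\end{equation}
Apply the second induction hypothesis to $G$, and Eq.~\eqref{eq:ih} to $gG$:
\begin{equation*}
|\delta(F)|\le|m|\cdot2\theta^r+2\theta^{r-1}\cdot\theta\,(1-|m|)=2\theta^r .\qedhere
\end{equation*}
\end{proof}

Given two fields $\mu,\tau$ and a region $L$, let $Z_L$ and $\langle\cdot\rangle_L$ refer to the field that equals $\mu$ on $L$ and $\tau$ elsewhere. In our applications, $\mu$ describes a site that is kept and $\tau$ a site that is traced out.

\begin{lemma}\label{lem:cross}
For every classical model, all fields $\mu,\tau$, and all disjoint regions $A,B,C$,
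\begin{equation}
\left|\log\frac{Z_{ABC}\,Z_B}{Z_{AB}\,Z_{BC}}\right|\le2\min(|\partial A|,|\partial C|)\,\theta^{d_{AC}} .
\end{equation}
\end{lemma}

\begin{proof}
Replace $\lambda_a$ by $t\lambda_a$ for all $a\in\partial A$, with $0\le t\le1$. The result is again a classical model. Let $\ell(t)$ be the logarithm of its cross ratio. At $t=0$ nothing couples $A$ to its complement, so $Z_L$ is a function of $L\cap A$ times a function of $L\setminus A$. Hence $\ell(0)=0$. Moreover,
\begin{equation}
\ell'(t)=-\beta\sum_{a\in\partial A}\lambda_a\Bigl[\bigl(\langle h_a\rangle_{ABC}-\langle h_a\rangle_{AB}\bigr)-\bigl(\langle h_a\rangle_{BC}-\langle h_a\rangle_B\bigr)\Bigr].
\end{equation}
Each parenthesis compares two fields that agree outside $C$. Each $h_a$ in the sum meets $A$, so it is a monomial on $\Lambda_{d_{AC}-1}$. Lemma~\ref{lem:influence} and $2\beta\le\theta$ give
\begin{equation}
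|\ell(1)|\le4\beta\,|\partial A|\,\theta^{d_{AC}-1}\le2\,|\partial A|\,\theta^{d_{AC}} .
\end{equation}
The cross ratio is symmetric in $A$ and $C$, so the same bound holds with $|\partial C|$.
\end{proof}

\subsection{Doubling a Site}

We return to the setting of Theorem~\ref{thm:q}. Every product $O$ of the $h_a$ is Hermitian, and equals a phase times $\bigotimes_iP_i$ with $P_i\in\{P_\alpha\}$. Give each site a partner of dimension $q$, and let a bar denote entrywise complex conjugation. The phase cancels in
\begin{equation}\label{eq:OO}
O\otimes\bar O=\bigotimes_i\,(P_i\otimes\bar P_i).
\end{equation}
Let $\mathcal G_i$ be the set of factors $P_i\otimes\bar P_i$ that occur at site $i$ as $O$ varies.

\begin{lemma}\label{lem:double}
Each of the sets $\mathcal G_i$ and $(\cE_i\otimes\id)[\mathcal G_i]$ consists of commuting Hermitian matrices.
\end{lemma}

\begin{proof}
Write two products of terms as $O=P\otimes R$ and $O'=P'\otimes R'$. Here $P,P'\in\{P_\alpha\}$ act on site $i$, and $R,R'$ are unitaries on the other sites. Since $O$ is Hermitian, $P^\dagger$ is a phase times $P$. Thus $P\otimes\bar P$ is Hermitian, and so is its image under a channel.

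The equality $OO'=O'O$ forces $PP'=\omega P'P$ and $R'R=\omega RR'$ for some phase $\omega$. Definition~\ref{def:cp} with $S=\{i\}$ reads
\begin{equation}
\cE_i[P]\,\cE_i[P']\otimes RR'=\cE_i[P']\,\cE_i[P]\otimes R'R ,
\end{equation}
so $\cE_i[P]\,\cE_i[P']=\omega\,\cE_i[P']\,\cE_i[P]$ with the same $\omega$. Finally, $\bar P\bar P'=\bar\omega\bar P'\bar P$ and $\omega\bar\omega=1$. Therefore $P\otimes\bar P$ commutes with $P'\otimes\bar P'$, and $\cE_i[P]\otimes\bar P$ commutes with $\cE_i[P']\otimes\bar P'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:q-informal} (formally Theorem \ref{thm:q})}

\begin{proof}
Every output of $\cE_i$ is supported within the support of $\cE_i[I]$. Restricting the output space to that support, we may assume $\cE_i[I]>0$. For unital channels this changes nothing.

\emph{The CMI is bounded by a norm.} Let $\cD_i[W]=\Tr[W]\,I$, where $I$ is the identity on the output space of site $i$. This map is completely positive. For a region $L$, put $\Phi_L=\bigotimes_{i\in L}\cE_i\otimes\bigotimes_{i\notin L}\cD_i$. With $\sigma=\cE[\rho]$, define
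\begin{equation}\label{eq:M}
K_L=\Phi_L[e^{-\beta H}]=\Tr[e^{-\beta H}]\;\sigma_L\otimes I,\qquad
M=\log K_{ABC}+\log K_B-\log K_{AB}-\log K_{BC}.
\end{equation}
Each $K_L$ is positive definite, because $e^{-\beta H}$ and $\Phi_L[I]$ are. The scalar factors cancel in $M$, so
\begin{equation}
I_\sigma(A:C|B)=\Tr[\sigma M]\le\|M\| .
\end{equation}

\emph{Doubling does not decrease the norm.} The $\bar h_a$ are commuting Hermitian unitaries. Choose a common eigenvector $w$, with $\bar h_aw=s_aw$ and $s_a=\pm1$. Put
\begin{equation}
\hat H=\sum_as_a\lambda_a\,h_a\otimes\bar h_a,\qquad \hat K_L=(\Phi_L\otimes\id)[e^{-\beta\hat H}],
\end{equation}
and form $\hat M$ from the $\hat K_L$ as in Eq.~\eqref{eq:M}. Split the partner space into the span of $w$ and its orthogonal complement. Then $\hat H$ is block diagonal, and its $w$ block is $H$. Exponentials, logarithms, and the maps $\Phi_L\otimes\id$ all act block by block. Hence $M$ is a block of $\hat M$, and $\|M\|\le\|\hat M\|$.

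\emph{The doubled system is classical.} By Lemma~\ref{lem:double}, there are orthonormal bases $\{|x_i\rangle\}$ and $\{|y_i\rangle\}$ that diagonalize $\mathcal G_i$ and $(\cE_i\otimes\id)[\mathcal G_i]$, respectively. The elements of $\mathcal G_i$ have eigenvalues $\pm1$. By Eq.~\eqref{eq:OO}, $\hat H$ is diagonal in the product basis $|x\rangle$, and its diagonal $\hat H(x)$ is a classical model with the same supports as $H$.

The operator $e^{-\beta\hat H}$ is a linear combination of the operators in Eq.~\eqref{eq:OO}. The map $\cE_i\otimes\id$ sends each element of $\mathcal G_i$ to a matrix diagonal in $\{|y_i\rangle\}$. The map $\cD_i\otimes\id$ sends it to $0$ or $qI$, because every $P_\alpha\ne I$ is traceless. Hence all the $\hat K_L$ are diagonal in the product basis $|y\rangle$.

To compute their entries, fix $y$ and insert $e^{-\beta\hat H}=\sum_xe^{-\beta\hat H(x)}|x\rangle\langle x|$:
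\begin{equation}
\langle y|\hat K_L|y\rangle=\sum_xe^{-\beta\hat H(x)}\prod_{i\in L}\mu_i(x_i)\prod_{i\notin L}\tau_i(x_i)=Z_L ,
\end{equation}
where
\begin{equation}
\mu_i(x_i)=\langle y_i|\,(\cE_i\otimes\id)\bigl[|x_i\rangle\langle x_i|\bigr]\,|y_i\rangle,\qquad
\tau_i(x_i)=\langle y_i|\,(\cD_i\otimes\id)\bigl[|x_i\rangle\langle x_i|\bigr]\,|y_i\rangle .
\end{equation}
These functions are nonnegative by complete positivity. Their sums over $x_i$ are positive, because $\cE_i[I]>0$ and $\cD_i[I]>0$. So $\mu$ and $\tau$ are fields, and the eigenvalue of $\hat M$ on $|y\rangle$ is $\log[Z_{ABC}Z_B/(Z_{AB}Z_{BC})]$. Lemma~\ref{lem:cross} bounds every such eigenvalue, which proves Eq.~\eqref{eq:main}.

\emph{The range $\beta\le\beta_c$.} Since $1+e(\fd-1)\ge\fd$, we have $\beta_c\fd\le1/(2e)<\log(4/3)$. As a function of $\beta\fd$, the quantity $\theta=2\sum_{n\ge1}\eta^n$ is increasing and convex. It vanishes at zero and equals $0.506\ldots$ at $1/(2e)$. Hence $\theta\le0.51\,\beta/\beta_c$ for $\beta\le\beta_c$.
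\end{proof}

\section{Classical Gibbs Distributions Under Local Transition Matrices}\label{app:c}

Now let each $h_a$ be a Hermitian tensor product of diagonal matrices of norm at most one. Each factor of a nonzero Hermitian tensor product is Hermitian up to a phase, so the factors can be taken real. Thus $H$ is a classical model in the sense of Appendix~\ref{app:q}.

\begin{theorem}\label{thm:c}
Let $H$ be a classical model, and let $\rho\propto e^{-\beta H}$ with $0<\beta<\log(4/3)/\fd$. Let $\cT=\bigotimes_i\cT_i$ be any product of single-site transition matrices, which may have zero entries. Then for all disjoint regions $A,B,C$,
\begin{equation}
I_{\cT[\rho]}(A:C|B)\le2\min(|\partial A|,|\partial C|)\,\theta^{d_{AC}} .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:c-informal} (formally Theorem \ref{thm:c})]
Let $p=\cT[\rho]$, and fix an output $y$ with $p(y)>0$. Then $\mu_i(x_i)=\cT_i(y_i|x_i)$ and $\tau_i=1$ are fields. Every marginal has the form $p(y_L)=Z_L/Z_\emptyset$, so
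\begin{equation}
\log\frac{p(y_{ABC})\,p(y_B)}{p(y_{AB})\,p(y_{BC})}=\log\frac{Z_{ABC}\,Z_B}{Z_{AB}\,Z_{BC}} .
\end{equation}
The CMI is the average of the left side under $p$, and Lemma~\ref{lem:cross} bounds the right side.
\end{proof}

\section{Comparison with the Statements of Zhang and Gopalakrishnan}\label{app:compare}

The two high-temperature theorems of Ref.~\cite{zg} bound the CMI by $c\min(|\partial A|,|\partial C|)e^{-d_{AC}/\xi}$ for $\beta\le\beta_c$. The boundary there is the same as ours. The distance there is the least weight of a connected cluster joining $A$ to $C$. It equals ours, because such a cluster contains a chain and a chain is such a cluster. Theorems~\ref{thm:q} and \ref{thm:c} therefore give these bounds with $c=2$, and with $\xi$ bounded up to and including $\beta_c$. Two points of interpretation remain.

\subsection{The Markov Length}

The proofs in Ref.~\cite{zg} end with a bound of order $(\beta/\beta_c)^{d_{AC}}$, which is summarized as $\xi=O(\beta/\beta_c)$. We have proved the former. No argument can give the latter literally as $\beta\to0$. Take an Ising chain with $d$ unit bonds, let $A$ and $C$ be its ends, and let $B$ be empty. The end spins are unbiased and have correlation $\tanh^d\beta$. Pinsker's inequality gives $I(A:C)\ge\frac12\tanh^{2d}\beta$. Letting $d\to\infty$ shows that $\xi\ge1/(2\log\coth\beta)$. So at fixed $\fd\ge2$, our $\xi=1/\log(1/\theta)$ has the optimal order $1/\log(1/\beta)$.

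\subsection{The Degree}

The statements in Ref.~\cite{zg} define $\fd$ as we do, by the number of terms on a site. The proofs there use instead the maximal number $\Delta$ of other terms that overlap a given term, which can be much larger when the terms are large. Theorems~\ref{thm:q} and \ref{thm:c} establish the bounds under the hypothesis as stated.

They also cover the other reading, in which $\beta_c$ is Eq.~\eqref{eq:betac} with $\Delta\ge1$ in place of $\fd$. Each site lies in at most $\Delta+1$ supports, so we apply them with $\fd=\Delta+1$.
\begin{itemize}
\item If $\Delta\ge2$, then $\beta_c(\Delta+1)\le1/(e(1+e))<1/(2e)$. Hence $\theta\le0.51\,\beta/\beta_c$ as before.
\item If $\Delta=1$, then every finite distance is at most two, and $\beta_c(\Delta+1)=1/e$. Here $\theta$ may exceed one, but the derivation of the CMI bounds used only $\eta<1$, which still holds. Convexity gives $\theta\le1.61\,\beta/\beta_c$, so $2\theta^{d_{AC}}\le20\,(0.51\,\beta/\beta_c)^{d_{AC}}$. The same conclusion thus holds with $c=20$.
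\end{itemize}

\end{document}
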